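\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Coupled SGD runs remove the smallest singular values\\ from the convergence rate on least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
When stochastic gradient descent (SGD) or randomized Kaczmarz is applied to a least-squares problem, the error components belonging to large singular values decay quickly at first. They then undergo a phase transition, after which all components move at the pace of the slowest. We show that the fast rates survive this transition and can be used. Run \(q\) copies of the method from random starting points and feed them the same rows. Each copy is slow, but their affine hull approaches the solution quickly. For every matrix, coupled randomized Kaczmarz attains the Strohmer--Vershynin rate with \(\sigma_{\min}^2\) replaced by the mean of the \(q\) smallest squared singular values. Thus \(2p\) runs remove the \(p\) smallest singular values from the iteration count, with no gap assumption and no knowledge of the singular vectors. The same holds with momentum and for inconsistent problems. With small or decaying step sizes \(p+1\) runs suffice, and in the decaying case the hull converges almost surely at exactly the rate of gradient descent on the \((p+1)\)-st slowest eigencomponent.
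\end{abstract}

\section{Introduction}
SGD goes back to Robbins and Monro~\cite{RM}. On a least-squares (LS) problem \(\min_x\frac12\|Ax-b\|^2\) with \(A\in\R^{M\times N}\), it reads one random row per step, keeps one vector, and never needs the same row again. Its weakness is its sensitivity to small singular values. Write \(\sigma_1\ge\dots\ge\sigma_N\) for the singular values of \(A\). For randomized Kaczmarz, a special case of SGD, Strohmer and Vershynin~\cite{SV} proved that on a consistent problem the mean squared error contracts by \(1-\sigma_N^2/\|A\|_F^2\) per step. One tiny singular value is enough to stall the method.

Krylov methods can overcome a few outliers in the spectrum, but they rely on applying the same operator repeatedly. For stochastic methods, the effect of \emph{large} outliers can be removed by block steps and preconditioning~\cite{DY,DS}. Less is known about \emph{small} outliers. Momentum improves the dependence from \(\sigma_N^{-2}\) to \(\sigma_N^{-1}\)~\cite{GHRS,JKKNS,LW}. The recent bound of Derezi\'nski and Dong~\cite{DD} is free of \(\sigma_N\), but gives only the rate \(1/k\) for the squared residual. Kelner et al.~\cite{BSLS} handle spectra made of clusters, at a cost exponential in the number of clusters. Ke and Luo~\cite{KL} add a correction on an approximate kernel, which has to be available.

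Our starting point is the work of Steinerberger~\cite{St} and of Chen and Nakatsukasa~\cite{CN}; see also~\cite{JJL}. They show that the mean of each eigencomponent of the error decays at its own rate, and Steinerberger asks whether the resulting alignment with small singular vectors can be used for acceleration. Chen and Nakatsukasa identify the obstacle: an actual run follows these rates only for a while, and then a phase transition slows the fast components down.

The aim of this paper is to get past that transition. We run \(q\) copies of SGD on the same sequence of rows and return the affine combination \(\hat x_k\) of the \(q\) iterates with the smallest residual. For randomized Kaczmarz with \(q=2p\) we prove that, with probability at least \(1-2\delta\),
\begin{equation}\label{eq:intro}
\|A\hat x_k-b\|^2\le\frac{16N^2}{\delta^3}\left(1-\frac{\sigma_{N-p}^2}{2\|A\|_F^2}\right)^k\|A\|^2\|x_0-x_*\|^2 .
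\end{equation}
The \(p\) smallest singular values do not appear, even in a logarithm. If the other \(N-p\) are of order one, \(O(N\log(N/\varepsilon))\) steps give accuracy \(\varepsilon\), however the small ones are distributed. The memory and the work per step are \(O(qN)\).

We first treat gradient descent (GD), where the statement is elementary, and then prove general bounds for SGD by following volumes rather than lengths. For fixed step sizes we obtain~\eqref{eq:intro}, a lower bound valid for every matrix, and versions for inconsistent problems and for momentum. For small fixed step sizes, and for \(1/k^\gamma\) step sizes, we show that the rate of \(q\) runs is set by exactly the \(q\)-th smallest singular value. We also show that independent runs do not have this property.

Several ingredients are classical. Relaxing random vectors on \(Ax=0\) to expose slow modes is the basis of bootstrap multigrid~\cite{BBKL}, and correcting a deterministic iteration on its slow subspace is the recursive projection method~\cite{SK}. Following volumes is the standard route to Lyapunov exponents, and bounding them by traces is standard for dissipative systems~\cite{BGGS,Te}. The differences between our runs perform Oja's iteration~\cite{AL,OK} with the sign reversed. Analyses of that iteration measure the distance to a fixed eigenspace, which in general does not tend to zero at a fixed step size. We never need to approximate an eigenspace: the differences span a randomly moving subspace, and the slow part of the error moves with it.

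Throughout, \(\|\cdot\|\) is the 2-norm, \(\|x\|_K^2=x^\top Kx\), and \(s_1(\Phi)\ge s_2(\Phi)\ge\cdots\) are the singular values of a matrix \(\Phi\). We put \(\vol(Y)=\det(Y^\top Y)^{1/2}\). A Gaussian matrix has independent standard normal entries.

\section{Motivation: Chen and Nakatsukasa's paper}
Let \(A\) have full column rank and nonzero rows \(a_i\). Put \(H=A^\top A\) and \(F(x)=\frac12\|Ax-b\|^2\), with minimizer \(x_*\) and minimum \(F_*\). At step \(k\) we draw a row index \(i_k\) independently, with probabilities \(\pi_i>0\), and set \((z_k,\beta_k)=(a_{i_k},b_{i_k})/\sqrt{\pi_{i_k}}\). SGD is
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k+\alpha_k(\beta_k-\langle z_k,x_k\rangle)z_k .
\end{equation}
We have \(\E[z_kz_k^\top]=H\) and \(\E[(\beta_k-\langle z_k,x\rangle)^2]=2F(x)\). Define
\[
L=\max_i\frac{\|a_i\|^2}{\pi_i}\ge\tr H,\qquad \nu=\max_i\frac{a_i^\top H^{-1}a_i}{\pi_i}\ge N .
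\]
The choice \(\pi_i=1/M\) is the setting of~\cite{CN}. The choice \(\pi_i=\|a_i\|^2/\|A\|_F^2\) gives \(L=\|A\|_F^2\), and then \(\alpha_k=1/L\) is randomized Kaczmarz. The number \(\nu\) measures coherence, and is \(O(N)\) when the leverage scores are comparable to \(N\pi_i\).

Let \(e_0=x_0-x_*\), and let \(v_\ell\) be the right singular vector for \(\sigma_\ell\). Extending~\cite{St}, Chen and Nakatsukasa prove
\begin{equation}\label{eq:mean}
\E[\langle x_k-x_*,v_\ell\rangle]=\prod_{j<k}(1-\alpha_j\sigma_\ell^2)\,\langle e_0,v_\ell\rangle .
\end{equation}
Their bounds for the second moment contain further terms governed by \(\sigma_N\), and their experiments show the components leaving the prediction~\eqref{eq:mean}. Each step scatters a little of the slow error into all directions. For this reason, even removing the exact \(v_N\)-component from the final error would not in general improve the rate (Proposition~\ref{prop:indep}).

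The scattered error is, however, determined by the rows that were drawn. A second run that sees the same rows suffers the same scattering, and can be used to cancel it.

\section{Convergence of Coupled GD}
Since we work from the bottom of the spectrum, we write
\[
\lambda_j=\sigma_{N+1-j}^2,\qquad S_q=\lambda_1+\dots+\lambda_q,\qquad \bar\lambda_q=S_q/q .
\]
Note that \(\bar\lambda_{2p}\ge\lambda_{p+1}/2=\sigma_{N-p}^2/2\).

Fix \(1\le q\le N\) and \(0<\delta<1\). Let \(G\) be an \(N\times(q-1)\) Gaussian matrix, independent of the rows, with columns \(g_i\). By \(q\) \emph{coupled runs} of a method we mean the runs started at \(x_0,x_0+g_1,\dots,x_0+g_{q-1}\), all using the same rows and step sizes. Each method below maps its starting point to its \(k\)-th iterate by an affine map, whose linear part we call \(\Phi_k\). The affine hull of the \(q\) iterates is therefore
\[
\cA_k=x_k+\operatorname{range}(\Phi_kG).
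\]
Let \(\hat x_k\) minimize \(F\) over \(\cA_k\), and put
\[
d_k=\min_{y\in\R^{q-1}}\|\Phi_k(e_0+Gy)\| .
\]
For GD, and for the stochastic methods on a consistent problem, \(x_k-x_*=\Phi_ke_0\). In these cases
\begin{equation}\label{eq:dk}
d_k=\dist(x_*,\cA_k),\qquad \sigma_Nd_k\le\|A(\hat x_k-x_*)\|\le\sigma_1d_k .
\end{equation}
The next lemma is the usual analysis of the randomized range finder~\cite{HMT}, without oversampling. It shows that the quantity to study is \(s_q(\Phi_k)\).

\begin{lemma}\label{lem:range}
Fix \(\Phi\in\R^{N\times N}\) and \(e\in\R^N\). With probability at least \(1-\delta\),
\[
\min_y\|\Phi(e+Gy)\|\le\frac{2\sqrt N}{\delta}\,s_q(\Phi)\|e\| .
\]
Conversely, for every \(G\) there is a unit vector \(e\) for which the minimum is at least \(s_q(\Phi)\).
\end{lemma}
\begin{proof}
The converse is the Eckart--Young theorem, and the case \(q=1\) is trivial. Let \(W\) hold the first \(q-1\) right singular vectors of \(\Phi\), and \(W_\perp\) the rest. The matrices \(G_1=W^\top G\) and \(G_2=W_\perp^\top G\) are independent and Gaussian. For \(y=-G_1^{-1}W^\top e\) we have \(W^\top(e+Gy)=0\), so
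\[
\|\Phi(e+Gy)\|\le s_q(\Phi)(\|e\|+\|G_2y\|).
\]
The norm of the first column of \(G_1^{-1}\) is the reciprocal of the distance from the first row of \(G_1\) to the span of the other rows. By rotation invariance, \(\|G_2y\|\) thus has the law of \(\|W^\top e\|\chi/|g|\), where \(g\) is standard normal and \(\chi\) is an independent chi variable with \(\E\chi\le\sqrt N\). Since \(\PP(|g|\le t)\le t\), we get \(\PP(\chi/|g|>\sqrt N/\delta)\le\delta\).
\end{proof}

\begin{corollary}\label{cor:gd}
For coupled runs of GD with \(0\le\alpha_j\le1/\sigma_1^2\), with probability at least \(1-\delta\),
\[
d_k\le\frac{2\sqrt N}{\delta}\prod_{j<k}(1-\alpha_j\lambda_q)\,\|e_0\| .
\]
\end{corollary}
\begin{proof}
The product is the \(q\)-th singular value of \(\Phi_k=\prod_{j<k}(I-\alpha_jH)\).
\end{proof}

This argument uses the fact that all steps share their eigenvectors. For SGD,
\[
\Phi_k=X_{k-1}\cdots X_0,\qquad X_j=I-\alpha_jz_jz_j^\top,
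\]
and the factors typically have no common invariant subspace.

\section{Convergence of Coupled SGD: General Results}
The usual proof of linear convergence starts from a one-step inequality \(\E[X^\top X]\preceq I-D\) and keeps only the smallest eigenvalue of \(D\). The same inequality controls all singular values of the product. For symmetric \(D\), let \(\bar\lambda_q(D)\) be the mean of its \(q\) smallest eigenvalues. We use Ky Fan's inequality: \(\tr(Q^\top DQ)\ge q\bar\lambda_q(D)\) whenever \(Q\) has \(q\) orthonormal columns.

\begin{theorem}\label{thm:general}
Let \(X_0,X_1,\dots\) be any independent random \(n\times n\) matrices with \(\E[X_j^\top X_j]\preceq I-D_j\). Then for \(1\le q\le n\),
\[
\E[s_q(X_{k-1}\cdots X_0)^2]\le4n\prod_{j<k}\bigl(1-\bar\lambda_q(D_j)\bigr).
\]
\end{theorem}
\begin{proof}
Let \(Y=QR\) be a thin QR factorization of a fixed \(n\times q\) matrix. By the inequality of arithmetic and geometric means,
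\[
\vol(X_jY)^{2/q}=\det(Q^\top X_j^\top X_jQ)^{1/q}\vol(Y)^{2/q}\le\frac1q\tr(Q^\top X_j^\top X_jQ)\vol(Y)^{2/q}.
\]
Ky Fan's inequality gives \(\E[\vol(X_jY)^{2/q}]\le(1-\bar\lambda_q(D_j))\vol(Y)^{2/q}\). Now let \(Y\) be Gaussian and independent of \(\Phi=X_{k-1}\cdots X_0\). Then \(\E[\vol(Y)^{2/q}]\le\E\|Y\|_F^2/q=n\), and iterating gives
\[
\E[\vol(\Phi Y)^{2/q}]\le n\prod_{j<k}(1-\bar\lambda_q(D_j)).
\]
Let \(U\) and \(W\) hold the first \(q\) left and right singular vectors of \(\Phi\). Then
\[
\vol(\Phi Y)\ge|\det(U^\top\Phi Y)|\ge s_q(\Phi)^q|\det(W^\top Y)|.
\]
Given \(\Phi\), the matrix \(W^\top Y\) is Gaussian, so its squared determinant is distributed as a product \(\chi_1^2\cdots\chi_q^2\) of chi-squared variables with \(1,\dots,q\) degrees of freedom. By Jensen's inequality,
\[
\E\bigl[|\det(W^\top Y)|^{2/q}\mid\Phi\bigr]\ge\exp(\E\log\chi_1^2)=0.28\ldots>\tfrac14 .
\]
The last three displays prove the claim.
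\end{proof}

In this generality the mean cannot be replaced by the \(q\)-th smallest eigenvalue. Take \(n=q\) and \(D=\diag(0,\dots,0,t)\), and let \(X\) be a cyclic shift times \((I-D)^{1/2}\). Then \(X^q=\sqrt{1-t}\,I\).

\begin{corollary}\label{cor:sgd}
For coupled runs of~\eqref{eq:sgd} with \(0\le\alpha_j\le2/L\), with probability at least \(1-2\delta\),
\[
d_k^2\le\frac{16N^2}{\delta^3}\prod_{j<k}\bigl(1-\alpha_j(2-\alpha_jL)\bar\lambda_q\bigr)\|e_0\|^2 .
\]
\end{corollary}
\begin{proof}
We have \(X_j^2=I-\alpha_j(2-\alpha_j\|z_j\|^2)z_jz_j^\top\), so Theorem~\ref{thm:general} applies with \(D_j=\alpha_j(2-\alpha_jL)H\). Use Markov's inequality for \(s_q(\Phi_k)^2\), and Lemma~\ref{lem:range} conditionally on the rows.
\end{proof}

For lower bounds we need more precise information. Because an SGD step has rank one, the identity~\eqref{eq:mean} and the Strohmer--Vershynin inequality both extend to volumes. Let \(V_q=[v_N,\dots,v_{N-q+1}]\).

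\begin{lemma}\label{lem:rankone}
If \(0\le\alpha_j\le2/L\), then for every fixed \(Y\in\R^{N\times q}\),
\begin{align}
\E[\det(V_q^\top X_jY)]&=(1-\alpha_jS_q)\det(V_q^\top Y),\label{eq:det}\\
\E[\vol(X_jY)^2]&\le\bigl(1-\alpha_j(2-\alpha_jL)S_q\bigr)\vol(Y)^2.\label{eq:vol}
\end{align}
\end{lemma}
\begin{proof}
Drop the index \(j\), and put \(Z=V_q^\top Y\) and \(\Lambda=\diag(\lambda_1,\dots,\lambda_q)\). The matrix determinant lemma gives
\[
\det(V_q^\top XY)=\det Z-\alpha\tr\bigl(\adj(Z)V_q^\top zz^\top Y\bigr).
\]
Since \(V_q^\top HY=\Lambda Z\), the trace has expectation \(\tr(\Lambda Z\adj Z)=S_q\det Z\). Next, with \(Y=QR\),
\[
\vol(XY)^2=\bigl(1-\alpha(2-\alpha\|z\|^2)\|Q^\top z\|^2\bigr)\vol(Y)^2 .
\]
Here \(\|z\|^2\le L\) and \(\E\|Q^\top z\|^2=\tr(Q^\top HQ)\ge S_q\).
\end{proof}

Computing \(\hat x_k\) is an LS problem in \(q-1\) unknowns, which takes one pass over \(A\). When a pass is too expensive, fresh rows will do. This is the standard sketch-and-solve argument~\cite{DMMS}.

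\begin{lemma}\label{lem:extract}
Let \(\cA\) be a fixed affine space of dimension less than \(q\). Draw \(m\ge8\nu\log(q/\delta)\) rows, and let \(\hat x\) minimize \(\sum_{j=1}^m(\beta_j-\langle z_j,x\rangle)^2\) over \(\cA\). With probability at least \(1-2\delta\),
\[
F(\hat x)\le\Bigl(1+\frac{4\nu}{m\delta}\Bigr)\min_{\cA}F .
\]
\end{lemma}
\begin{proof}
Let \(\tilde x\) minimize \(F\) over \(\cA\), and write \(\cA=\tilde x+\operatorname{range}(U)\) with \(U^\top HU=I\). Then \(F(\tilde x+Uy)=F(\tilde x)+\frac12\|y\|^2\). The vectors \(u_j=U^\top z_j\) satisfy \(\E[u_ju_j^\top]=I\) and \(\|u_j\|^2\le\nu\). For such vectors the matrix Chernoff bound~\cite{Tr12} states that \(K=\frac1m\sum_ju_ju_j^\top\succeq\frac12I\), except with probability at most \(qe^{-m/(8\nu)}\le\delta\). In that case
\[
\hat x=\tilde x+UK^{-1}h,\qquad h=\frac1m\sum_j(\beta_j-\langle z_j,\tilde x\rangle)u_j ,
\]
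so \(F(\hat x)\le F(\tilde x)+2\|h\|^2\). The summands of \(h\) have mean zero by the optimality of \(\tilde x\). Hence \(\E\|h\|^2\le2\nu F(\tilde x)/m\), and Markov's inequality finishes the proof.
\end{proof}

\section{Fixed Step Size}
In this section the step size is \(\alpha=1/L\), which includes randomized Kaczmarz.

\subsection{Consistent Problem}
\begin{theorem}\label{thm:fixed}
If \(F_*=0\), then \(q\) coupled runs satisfy, with probability at least \(1-2\delta\),
\[
\|A\hat x_k-b\|^2\le\frac{16N^2}{\delta^3}\Bigl(1-\frac{\bar\lambda_q}{L}\Bigr)^k\sigma_1^2\|e_0\|^2 .
\]
\end{theorem}
\begin{proof}
Combine Corollary~\ref{cor:sgd} with~\eqref{eq:dk}.
\end{proof}

Taking \(q=2p\) gives~\eqref{eq:intro}. The bound on \(\|\hat x_k-x_*\|\) follows on dividing by \(\sigma_N\), so for the forward error \(\sigma_N\) enters the iteration count only through a logarithm. The next proposition shows that, in the \(2q\)-th moment, this is the right rate for \emph{every} matrix, up to constant factors in the exponent and in \(q\).

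\begin{proposition}\label{prop:two}
If \(4q\le N\), then
\[
e^{-6k\bar\lambda_{2q}/L}\le\bigl(\E[s_q(\Phi_k)^{2q}]\bigr)^{1/q}\le Ne^{-k\bar\lambda_q/L}.
\]
\end{proposition}
\begin{proof}
Write \(s_j=s_j(\Phi_k)\). The \(q\)-th elementary symmetric function of the \(s_j^2\) is at least \(s_q^{2q}\). It equals the sum of the principal \(q\times q\) minors of \(\Phi_k^\top\Phi_k\). There are at most \(N^q\) of them, and by~\eqref{eq:vol} each has expectation at most \(e^{-kS_q/L}\). This is the upper bound.

Since all \(s_j\le1\), we have \(s_q^q\ge s_1\cdots s_{2q}\ge\det(V_{2q}^\top\Phi_kV_{2q})\). By~\eqref{eq:det} and Jensen's inequality, \(\E[s_q^{2q}]\ge(1-S_{2q}/L)^{2k}\). Finally \(S_{2q}\le\frac12\tr H\le L/2\), and \(1-t\ge e^{-3t/2}\) on \([0,\frac12]\).
\end{proof}

\subsection{Inconsistent Problem}
For \(F_*>0\) we take \(2k\) steps and replace each run by the average of its iterates with indices \(k,\dots,2k-1\). Let \(\bar\cA\) be the affine hull of the \(q\) averages. We compute \(\hat x\in\bar\cA\) as in Lemma~\ref{lem:extract} from \(k\) further rows, so \(3k\) rows are read in all.

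\begin{theorem}\label{thm:incons}
If \(k\ge\max\{8\nu\log(q/\delta),4\nu/\delta\}\), then with probability at least \(1-5\delta\),
\[
F(\hat x)-F_*\le\frac{32N^2}{\delta^3}\Bigl(1-\frac{\bar\lambda_q}{L}\Bigr)^k\sigma_1^2\|e_0\|^2+\frac{20\nu}{k\delta}F_* .
\]
\end{theorem}
\begin{proof}
Let \(\xi_j\) be the error of the run started at \(x_*\) on the same rows, so that \(x_j-x_*=\Phi_je_0+\xi_j\). Bars denote averages over \(k\le j<2k\). Every \(X_j\) is a contraction, so \(\bar\Phi\) is a contraction times \(\Phi_k\). As \(\bar\cA\) consists of the points \(x_*+\bar\Phi(e_0+Gy)+\bar\xi\),
\begin{equation}\label{eq:split}
\min_{\bar\cA}F-F_*\le\sigma_1^2d_k^2+\|\bar\xi\|_H^2 .
\end{equation}
We bound the last term in the manner of~\cite{BM,JKKNS2}. Put \(r_j=\beta_j-\langle z_j,x_*+\xi_j\rangle\). Then \(\xi_{j+1}=\xi_j+\alpha r_jz_j\), \(\E[r_jz_j\mid\xi_j]=-H\xi_j\), and \(\E r_j^2=2F_*+\E\|\xi_j\|_H^2\). Using \(\alpha\|z_j\|^2\le1\),
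\[
\E\|\xi_{j+1}\|^2\le\E\|\xi_j\|^2-2\alpha\E\|\xi_j\|_H^2+\alpha\E r_j^2=\E\|\xi_j\|^2+\alpha(4F_*-\E r_j^2).
\]
Since \(\xi_0=0\), summing gives \(\sum_{j<2k}\E r_j^2\le8kF_*\).

The vectors \(\zeta_j=r_jz_j+H\xi_j\) are martingale differences with \(\E\|\zeta_j\|_{H^{-1}}^2\le\nu\E r_j^2\), and \(\xi_{j+1}=(I-\alpha H)\xi_j+\alpha\zeta_j\). Hence \(\bar\xi=\frac1k\sum_{j<2k}C_j\zeta_j\), where \(C_j\) is a sum of matrices \(\alpha(I-\alpha H)^i\) with distinct \(i\ge0\). So \(C_j\) commutes with \(H\) and \(0\preceq C_j\preceq H^{-1}\). Therefore
\[
\E\|\bar\xi\|_H^2\le\frac1{k^2}\sum_{j<2k}\E\|\zeta_j\|_{H^{-1}}^2\le\frac{8\nu F_*}{k}.
\]
With probability at least \(1-2\delta\), Lemma~\ref{lem:extract} gives \(F(\hat x)-F_*\le2(\min_{\bar\cA}F-F_*)+4\nu F_*/(k\delta)\). Insert~\eqref{eq:split}, and use Corollary~\ref{cor:sgd} for \(d_k\) and Markov's inequality for \(\bar\xi\).
\end{proof}

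The second term has the order that Lemma~\ref{lem:extract} gives for solving the whole sampled problem exactly, which takes order \(N^2\) memory. For one run of tail-averaged SGD the first term decays at a rate of order \(\lambda_1/L\)~\cite{JKKNS2}.

\subsection{Momentum}
Let \(2p\le N\), choose \(0<\mu\le\lambda_{p+1}\), and put \(\theta=\sqrt{\mu/(\nu L)}\le1\). We use a standard accelerated scheme~\cite{GHRS,JKKNS,LW}, tuned as if the \(p\) smallest singular values were absent. Each run keeps a second vector \(w_k\), initially equal to its starting point:
\begin{align*}
y_k&=\frac{x_k+\theta w_k}{1+\theta},& u_k&=\frac{w_k+\theta x_k}{1+\theta},& h_k&=(\langle z_k,y_k\rangle-\beta_k)z_k,\\
x_{k+1}&=y_k-\frac1Lh_k,& w_{k+1}&=u_k-\frac\theta\mu h_k .
\end{align*}

\begin{theorem}\label{thm:mom}
If \(F_*=0\), then \(2p\) coupled runs of this scheme satisfy, with probability at least \(1-2\delta\),
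\[
\|A\hat x_k-b\|^2\le\frac{64N^2}{\delta^3}\Bigl(1-\frac12\sqrt{\frac{\mu}{\nu L}}\Bigr)^k\sigma_1^2\|e_0\|^2 .
\]
\end{theorem}
\begin{proof}
Translate so that \(x_*=0\). Let \(K\) have the eigenvectors of \(H\) and the eigenvalues \(\min(1,\mu/\lambda_j)\), so that \(z_k^\top Kz_k\le\mu\nu\). For one step \((x,w)\mapsto(x',w')\),
\[
\E\|x'\|^2\le\|y\|^2-\frac1L\|y\|_H^2,\qquad
\E\|w'\|_K^2\le\|u\|_K^2-\frac{2\theta}{\mu}\langle u,KHy\rangle+\frac{\theta^2\nu}{\mu}\|y\|_H^2 .
\]
When we add these, the terms in \(\|y\|_H^2\) cancel and the rest splits over the eigenvectors of \(H\). Using the same letters for coordinates, the eigenvalue \(\lambda\) contributes
\[
Q=y^2+\kappa u^2-2tuy,\qquad \kappa=\min(1,\mu/\lambda),\quad t=\theta\min(1,\lambda/\mu).
\]
If \(\lambda\le\mu\), then \(\kappa=1\). As \(y+u=x+w\) and \(y-u=\frac{1-\theta}{1+\theta}(x-w)\),
\begin{equation}\label{eq:Q}
Q=\frac{1-t}2(y+u)^2+\frac{1+t}2(y-u)^2\le\frac{1-t}2(x+w)^2+\frac{1-\theta}2(x-w)^2 .
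\end{equation}
If \(\lambda>\mu\), then \(t=\theta\), and we claim that \(Q\le(1-\theta)(x^2+\kappa w^2)\). Both sides are affine in \(\kappa\in[0,1]\). At \(\kappa=1\) the claim is~\eqref{eq:Q}, and at \(\kappa=0\) we have \(Q\le(y-\theta u)^2=(1-\theta)^2x^2\).

In the coordinates \((x,K^{1/2}w)\in\R^{2N}\), the hypothesis of Theorem~\ref{thm:general} therefore holds with a matrix \(D\succeq0\) whose eigenvalues are \(\theta\min(1,\lambda_j/\mu)\) for \(j\le N\), together with \(N\) copies of \(\theta\). At most \(p\) of them are below \(\theta\), so \(\bar\lambda_{2p}(D)\ge\theta/2\). The map \(\Phi_k\) is obtained by embedding \(e\mapsto(e,K^{1/2}e)\), which has norm at most \(\sqrt2\), taking \(k\) steps, and keeping the first block. Hence \(\E[s_{2p}(\Phi_k)^2]\le16N(1-\theta/2)^k\). Conclude by Markov's inequality, Lemma~\ref{lem:range} and~\eqref{eq:dk}.
\end{proof}

With \(\mu=\lambda_{p+1}\), the iteration count is \(O\bigl(\sqrt{\nu L}\,\sigma_{N-p}^{-1}\log(N/\varepsilon)\bigr)\). This is the accelerated bound of~\cite{GHRS,JKKNS} with \(\sigma_{N-p}\) in place of \(\sigma_N\).

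\section{Small Fixed Step Size}
So far we have used \(2p\) runs to remove \(p\) singular values. We now show that, for a polylogarithmically smaller step, \(s_q(\Phi_k)\) follows the GD value down to exponentially small levels. Weyl's additive perturbation bound cannot give this, because \(\Phi_k-\E\Phi_k\) is far larger than the singular values in question. We begin with a deterministic substitute. Its proof adapts the Dirichlet quotient argument for backward uniqueness of parabolic equations~\cite{BT}.

\begin{lemma}\label{lem:weyl}
Let \(0\preceq C\preceq I\) have \(q\)-th largest eigenvalue \(c\ge\frac12\). Suppose \(\|\Psi_i-C\|\le\eta\) for \(1\le i\le n\), and \(\tau=86n\eta^2\le\frac18\). Then
\[
\bigl|s_q(\Psi_n\cdots\Psi_1)^{1/n}-c\bigr|\le\eta+\tau .
\]
\end{lemma}
\begin{proof}
Put \(r(x)=\|Cx\|/\|x\|\). Let \(x\) be a unit vector and \(y=Cx+h\) with \(\|h\|\le\eta\). Then \(|\|y\|-r(x)|\le\eta\). We claim that
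\begin{equation}\label{eq:quot}
r(x)\ge\tfrac38\quad\Longrightarrow\quad r(y)\ge r(x)-86\eta^2 .
\end{equation}
Let \(R=C^2-r(x)^2I\). Since \(\langle x,Rx\rangle=0\), we have \(\langle Cx,RCx\rangle=\|Rx\|^2\). Also \(\|RCx\|\le\|Rx\|\) and \(R\succeq-I\). Thus
\[
\langle y,Ry\rangle\ge\|Rx\|^2-2\eta\|Rx\|-\eta^2\ge-2\eta^2 .
\]
As \(\eta\le\frac18\), we have \(\|y\|\ge\frac14\), and so \(r(x)^2-r(y)^2\le32\eta^2\). Dividing by \(r(x)+r(y)\ge\frac38\) gives~\eqref{eq:quot}.

Write \(y_i=\Psi_i\cdots\Psi_1y_0\). If \(y_0\ne0\) lies in the span of the top \(q\) eigenvectors of \(C\), then \(r(y_0)\ge c\). By~\eqref{eq:quot} and induction, \(r(y_i)\ge c-\tau\ge\frac38\) for all \(i\). Hence \(\|y_n\|\ge(c-\tau-\eta)^n\|y_0\|\).

Next consider the \(y_0\) for which \(y_n\) is orthogonal to the top \(q-1\) eigenvectors. They form a subspace of dimension at least \(N-q+1\). If \(y_n\ne0\), then \(r(y_n)\le c\). This forces \(r(y_i)\le c+\tau\) for all \(i\), since otherwise~\eqref{eq:quot} would give \(r(y_n)>c\). Hence \(\|y_n\|\le(c+\tau+\eta)^n\|y_0\|\). The Courant--Fischer theorem completes the proof.
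\end{proof}

To apply the lemma we need concentration for one block of steps, of arbitrary length; compare~\cite{HNTW}. We use the matrix Freedman inequality~\cite{Tr11}. Let \(\Delta_j\) be \(N\times N\) martingale differences with \(\|\Delta_j\|\le\omega\), and let \(\E_j\) be the expectation given the past. The probability that, for some \(n\), we have \(\|\sum_{j<n}\Delta_j\|\ge t\) while both \(\sum_{j<n}\E_j[\Delta_j\Delta_j^\top]\) and \(\sum_{j<n}\E_j[\Delta_j^\top\Delta_j]\) have norm at most \(v\), is at most
\[
2N\exp\Bigl(-\frac{t^2/2}{v+\omega t/3}\Bigr).
\]

\begin{lemma}\label{lem:block}
Let \(\alpha_j=\alpha\), \(\omega=\alpha L\le1\) and \(B=I-\alpha H\). For all \(m\) and \(0<\eta\le1\),
\[
\PP(\|\Phi_m-B^m\|\ge\eta)\le4Ne^{-\eta^2/(7\omega)}.
\]
\end{lemma}
\begin{proof}
Put \(R_j=\alpha\Phi_j^\top z_jz_j^\top\Phi_j\) and \(W_n=\sum_{j<n}\E_jR_j=\sum_{j<n}\alpha\Phi_j^\top H\Phi_j\). We have \(0\preceq R_j\preceq\omega I\) and \(R_j\preceq\Phi_j^\top\Phi_j-\Phi_{j+1}^\top\Phi_{j+1}\), so \(\sum_jR_j\preceq I\). The martingale \(W_n-\sum_{j<n}R_j\) has increments of norm at most \(\omega\) and predictable variation at most \(\omega W_n\). At the first \(n\) with \(\|W_n\|>2\), this martingale has norm at least \(1\), while \(\|W_n\|\le3\). Freedman's inequality gives \(\PP(\|W_m\|>2)\le2Ne^{-3/(20\omega)}\).

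Now \(\Phi_m-B^m=\sum_{j<m}\Delta_j\), where \(\Delta_j=B^{m-1-j}(X_j-B)\Phi_j\). These are martingale differences of norm at most \(\omega\). Since \(\E[(X_j-B)^2]\preceq\omega\alpha H\),
\[
\sum_{j<m}\E_j[\Delta_j\Delta_j^\top]\preceq\omega\sum_{i\ge0}\alpha HB^{2i}\preceq\omega I,\qquad
\sum_{j<m}\E_j[\Delta_j^\top\Delta_j]\preceq\omega W_m .
\]
Freedman's inequality with \(v=2\omega\) bounds the probability that \(\|\Phi_m-B^m\|\ge\eta\) and \(\|W_m\|\le2\) by \(2Ne^{-3\eta^2/(14\omega)}\). Add the two bounds.
\end{proof}

\begin{theorem}\label{thm:small}
Fix \(q\), an integer \(T\ge1\), and \(0<\varepsilon\le1\). Suppose that
\[
0<\alpha L\le\frac{\varepsilon^2}{2\cdot10^4\,T\log(12NT/\delta)} .
\]
With probability at least \(1-\delta\), for all \(k\) such that \((1-\alpha\lambda_q)^k\ge e^{-T}\),
\[
\tfrac14(1-\alpha\lambda_q)^{(1+\varepsilon)k}\le s_q(\Phi_k)\le2(1-\alpha\lambda_q)^{(1-\varepsilon)k}.
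\]
\end{theorem}
\begin{proof}
Let \(m\) be the largest integer with \(c=(1-\alpha\lambda_q)^m\ge\frac12\). Since \(\alpha\lambda_q\le\frac14\), we have \(m\ge1\) and \(c\le\frac23\). The values of \(k\) in the statement satisfy \(k/m\le T/\log\frac32<3T\).

Split the first \(3Tm\) steps into \(3T\) blocks of length \(m\), and put \(\eta=\varepsilon/(30\sqrt{3T})\). By Lemma~\ref{lem:block}, all block products are within \(\eta\) of \(C=B^m\), except with probability at most
\[
12NT\exp\bigl(-\varepsilon^2/(18900\,T\alpha L)\bigr)\le\delta .
\]
For \(n\le3T\) we have \(86n\eta^2\le\frac18\) and \(\eta+86n\eta^2\le0.13\varepsilon\le0.26\varepsilon c\). Moreover \(1+0.26\varepsilon\le c^{-\varepsilon}\) and \(1-0.26\varepsilon\ge c^{\varepsilon}\), because \(c\le\frac23\). Lemma~\ref{lem:weyl} therefore gives
\[
c^{(1+\varepsilon)n}\le s_q(\Phi_{nm})\le c^{(1-\varepsilon)n}.
\]
The steps are contractions, so \(s_q(\Phi_k)\) is nonincreasing in \(k\). Compare \(k\) with the adjacent multiples of \(m\) and use \(c\ge\frac12\).
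\end{proof}

Take \(q=p+1\) and \(\varepsilon=\frac12\), and use Lemma~\ref{lem:range}. On a consistent problem, \(p+1\) runs reach any prescribed accuracy in \(L/\sigma_{N-p}^2\) steps, times a polylogarithmic factor that does not involve the singular values. The lower bound with \(q=p\) shows that \(p\) runs, however they are started, are held back by \(\sigma_{N-p+1}\) for some \(e_0\).

\section{\(1/k^\gamma\) Decaying Step Size}
The step sizes studied in~\cite{CN} are \(\alpha_k=a/(k+k_0)^\gamma\) with \(\frac12<\gamma\le1\). They are square summable, and in that case we can find the rate exactly and for all time.

\begin{theorem}\label{thm:decay}
Let \(F_*=0\), \(0<\alpha_k<1/L\) and \(\sum_k\alpha_k^2<\infty\). For Lebesgue-almost every \(x_0\), the hull of \(q\) coupled runs satisfies almost surely
\[
\lim_{k\to\infty}\frac{\dist(x_*,\cA_k)}{\prod_{j<k}(1-\alpha_j\sigma_{N-q+1}^2)}\in(0,\infty).
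\]
\end{theorem}
\begin{proof}
Put \(P_q(k)=\prod_{j<k}(1-\alpha_jS_q)>0\). We first show that, for almost every \(Y\in\R^{N\times q}\), almost surely
\begin{equation}\label{eq:vollim}
\lim_{k\to\infty}\vol(\Phi_kY)/P_q(k)\in(0,\infty).
\end{equation}
The factor in~\eqref{eq:vol} is at most \((1-\alpha_jS_q)^2(1+\varepsilon_j)\), where \(\varepsilon_j=\alpha_j^2L^2/(1-\alpha_jS_q)^2\) is summable. So
\[
\frac{\vol(\Phi_kY)^2}{P_q(k)^2\prod_{j<k}(1+\varepsilon_j)}
\]
is a nonnegative supermartingale, and the limit in~\eqref{eq:vollim} exists and is finite.

By~\eqref{eq:det}, \(f_k(Y)=\det(V_q^\top\Phi_kY)/P_q(k)\) is a martingale. It is bounded in \(L^2\), because \(|f_k(Y)|\le\vol(\Phi_kY)/P_q(k)\). By the Cauchy--Binet formula, \(f_k\) is determined linearly by its values at finitely many \(Y\). Hence almost surely \(f_k\) converges, for all \(Y\) at once, to a polynomial \(f\).

We claim that \(f\) is almost surely not the zero polynomial. Each \(\Phi_n\) is invertible, since \(\alpha_jL<1\). The variable
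\[
P_q(n)f(\Phi_n^{-1}V_q)=\lim_{k\to\infty}\frac{\det(V_q^\top X_{k-1}\cdots X_nV_q)}{\prod_{n\le j<k}(1-\alpha_jS_q)}
\]
is the limit of the same martingale restarted at time \(n\) from \(V_q\). It has mean \(1\) and second moment at most \(\prod_{j\ge n}(1+\varepsilon_j)\). By Chebyshev's inequality,
\[
\PP(f\equiv0)\le\prod_{j\ge n}(1+\varepsilon_j)-1,
\]
which tends to \(0\) as \(n\to\infty\). A nonzero polynomial vanishes only on a null set, and the limit in~\eqref{eq:vollim} is at least \(|f(Y)|\). Fubini's theorem now gives~\eqref{eq:vollim}.

For \(q=1\) we are done. For \(q\ge2\), apply~\eqref{eq:vollim} to the numerator and denominator of
\[
\dist(x_*,\cA_k)=\frac{\vol(\Phi_k[e_0,G])}{\vol(\Phi_kG)} .
\]
This shows that \(\dist(x_*,\cA_k)P_{q-1}(k)/P_q(k)\) has a limit in \((0,\infty)\). Finally, the numbers
\[
\frac{1-\alpha_jS_q}{(1-\alpha_jS_{q-1})(1-\alpha_j\lambda_q)}
\]
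are positive and equal to \(1+O(\alpha_j^2)\), so their product converges to a positive limit.
\end{proof}

Thus each of the \(N\) curves predicted by~\eqref{eq:mean} is, up to a random constant, the almost sure error curve of a suitable number of coupled runs, with no phase transition. No assumption on gaps or multiplicities is needed. For \(\gamma=1\) the rate is \(k^{-a\lambda_q}\), and for \(\gamma<1\) it is \(\exp\bigl(-\frac{a\lambda_q}{1-\gamma}k^{1-\gamma}\bigr)\).

We end by showing that the coupling is essential. Call the rows \emph{nondegenerate} if there are no nonzero \(u,e\) for which \(\langle u,z_0\rangle\langle z_0,e\rangle\) is almost surely constant. This holds, for example, if the matrices \(a_ia_i^\top/\pi_i\) affinely span the symmetric matrices.

\begin{proposition}\label{prop:indep}
Let \(F_*=0\) and \(0<\alpha_k<1/L\), and let the rows be nondegenerate. There is \(c>0\) such that, almost surely, each of the following holds for infinitely many \(k\).
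\begin{enumerate}
\item For a single run and any given \(\ell\), \(|\langle x_{k+1}-x_*,v_\ell\rangle|\ge c\alpha_k\|x_k-x_*\|\).
\item For \(q\le N\) runs \(x_k^{(i)}\) with \emph{independent} rows, the distance from \(x_*\) to their affine hull at time \(k+1\) is at least \(q^{-1}(c\alpha_k)^q\min_i\|x_k^{(i)}-x_*\|\).
\end{enumerate}
\end{proposition}
\begin{proof}
By compactness there is \(c>0\) such that, for all unit \(u,e\), two of the values of \(\langle u,z_0\rangle\langle z_0,e\rangle\) differ by at least \(2c\). So \(|\langle u,X_ke\rangle|\ge c\alpha_k\) with probability at least \(\pi_{\min}=\min_i\pi_i\). Taking \(u=v_\ell\), the first event has conditional probability at least \(\pi_{\min}\) at every step.

For the second, let \(e_k^{(i)}\) be the errors, which we may assume are nonzero. Update the runs one after another, each time taking \(u\) orthogonal to the errors already updated. With conditional probability at least \(\pi_{\min}^q\),
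\[
\vol\bigl([e_{k+1}^{(1)},\dots,e_{k+1}^{(q)}]\bigr)\ge(c\alpha_k)^q\prod_i\|e_k^{(i)}\| .
\]
Errors do not grow, so on this event each \(e_{k+1}^{(i)}\) is at distance at least \((c\alpha_k)^q\|e_k^{(i)}\|\) from the span of the others. Any affine combination has a coefficient of modulus at least \(1/q\), which gives the second event. The conditional Borel--Cantelli lemma completes the proof.
\end{proof}

For \(\gamma<1\), powers of \(\alpha_k\) are negligible against the rates above. By Theorem~\ref{thm:decay} with \(q=1\), every fixed eigencomponent is then limited by \(\sigma_N\), which confirms the phase transition observed in~\cite{CN}. The hull of independent runs is limited by \(\sigma_N\) too.

\section{Comments}
\begin{enumerate}
\item Theorem~\ref{thm:general} needs only a one-step inequality. For a sketch-and-project method~\cite{GR} with random projection \(P\), it applies with \(D=\E P\). It can therefore be combined with block methods that remove large singular values~\cite{DY}. The matrices \(D_j\) may even be indefinite, so the hull can converge while the individual runs diverge.
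\item Each step updates \(q\) vectors. The gain is in the number of rows read, with \(O(qN)\) memory and no row needed twice. We do not claim fewer arithmetic operations than block Krylov methods when \(A\) can be reread freely.
\item The results are for exact arithmetic, and we report no experiments. The differences \(\Phi_kG\) become nearly dependent, so an implementation should orthonormalize them from time to time. This does not change \(\cA_k\).
\item At the full Kaczmarz step, Theorem~\ref{thm:fixed} guarantees for \(p+1\) runs only the rate \(\bar\lambda_{p+1}/L\), which can be smaller than \(\lambda_{p+1}/L\) by a factor \(p+1\). We do not know whether this loss actually occurs.
\end{enumerate}

\end{document}
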